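\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stochastic maximum principle under a constraint conditioned on an exit time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We consider a controlled stochastic differential equation whose state must satisfy $\E[\Psi(X(\tau))\mid\tau]\geq0$. Here $\tau$ is the exit time of the driving Brownian motion from an open set, truncated at the horizon. The set needs no boundary regularity, the control domain need not be convex, and the diffusion may be controlled. For Lipschitz data and a uniformly strictly feasible constraint, the problems obtained by rounding $\tau$ to a grid converge in value, and their Lagrange multipliers converge along subsequences to a measure. For smooth data we deduce a maximum principle of Peng's type whose adjoint equations hold in the local martingale sense. An example shows that a martingale adjoint need not exist. In a scalar model with state-independent coefficients, a linear constraint and a one-sided exit, any dependence of the diffusion on the control restores the martingale property. For general stopping times even the values can fail to converge.

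\textbf{Keywords}: stochastic maximum principle; exit time; conditional constraint; strict local martingale

\textbf{MSC2020}: 93E20; 49K45; 60G44

\section{Introduction}

Let the state of a production or investment plan follow
\begin{equation}\label{state}
X^u(t)=x+\int_0^tb(X^u(r),u(r))dr+\int_0^t\sigma(X^u(r),u(r))dW(r),
\end{equation}
and let its cost be
\begin{equation}\label{cost}
J(u)=\E\int_0^Tf(X^u(t),u(t))dt.
\end{equation}
Yang \cite{Y18} constrains the state at a given stopping time $\tau\leq T$, such as the date on which an investor leaves. That paper rounds $\tau$ up to a time $\tau^n$ on a grid $t_1<\cdots<t_n$ and derives a maximum principle for fixed $n$. The constraint is written there as $\E\Psi(X^u(\tau^n))\geq0$. However, Theorem 4.2 of \cite{Y18} has one multiplier for each grid point, and its proof penalises separately each of the conditions
\begin{equation}\label{conn}
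\E\big[\Psi(X^u(t_i))1_{\{\tau^n=t_i\}}\big]\geq0,\qquad i=1,\dots,n.
\end{equation}
These conditions have a meaning of their own: a shortfall for one departure date cannot be offset by a surplus for another. We ask what becomes of this problem, its multipliers and its maximum principle as $n\to\infty$. The candidate limit of (\ref{conn}) is
\begin{equation}\label{con}
\E\big[\Psi(X^u(\tau))\mid\tau\big]\geq0\quad\text{a.s.}
\end{equation}

Peng \cite{P90} proved the maximum principle for a general control domain, also under finitely many expectation constraints; see \cite{YZ99}. Pfeiffer \cite{Pf20} and Pfeiffer, Tan and Zhou \cite{PTZ21} obtained variational conditions and duality for finitely many constraints. Frankowska, Zhang and Zhang \cite{FZZ19} treated an expectation constraint at every deterministic time, where the multiplier adds a term of bounded variation to the adjoint equation. Ji and Zhou \cite{JZ06} treated almost sure terminal constraints when the system can be rewritten as a backward equation. More recently, maximum principles were proved for conditioning on a common noise, by Spille and Stannat \cite{SS26}, and on survival in a domain, by Carmona, Tangpi and Zhang \cite{CTZ25}. These results do not cover (\ref{con}). It contains one condition for each exit date $s$, and the laws $\PP(\cdot\mid\tau=s)$, $s<T$, are singular to one another and to $\PP$. Under each of them $W$ has a drift that becomes singular at time $s$.

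We take $\tau$ to be the exit time of $W$ from an arbitrary open set, truncated at $T$. For Lipschitz data and under a Slater condition, we prove that the rounded problems converge to the problem with constraint (\ref{con}), and that the latter has a Lagrange multiplier, which is a finite measure on the exit dates. For smooth data, Peng's inequality then holds at every optimal control. Only the absolutely continuous part of the multiplier appears in the boundary condition at $\tau$. The singular part acts through a strict local martingale which vanishes at $\tau$.

The singular part cannot be discarded. We solve a convex production problem whose adjoint is a positive solution of $dp=q\,dW$, $p(\tau-)=0$. Strict local martingales are known to occur as dual optimisers in utility maximisation \cite{KS99}; here they occur with bounded controls and coefficients. On the other hand, in the class of scalar models containing this example, every multiplier is absolutely continuous as soon as the control affects the diffusion. Regularity results for multipliers of deterministic state constraints, such as \cite{H79}, rest on coercivity of the cost and allow an atom at the final time. Ours needs no coercivity and excludes that atom.

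Section 2 constructs the conditional laws and proves the convergence of the rounded problems. Section 3 contains the maximum principle. Section 4 proves the regularity theorem and gives the example. Section 5 concludes.

\section{The optimal control problem}

We work on Wiener space, with a $d$-dimensional Brownian motion $W$ and its augmented filtration $(\F_t)$. Let $D\subset\R^d$ be an open set containing the origin, and put
$$
\zeta=\inf\{t\geq0:W(t)\notin D\},\qquad\tau=\zeta\wedge T.
$$
We require only that $\PP(\zeta<\infty)>0$. The state takes values in $\R^N$, and $\sigma=(\sigma^1,\dots,\sigma^d)$. A control is a progressively measurable process with values in a Borel subset $U$ of a Euclidean space.

\begin{assumption}\label{A1}
The functions $b,\sigma,f,\Psi$ are Borel. Uniformly in $u$, they are Lipschitz in $x$ and bounded at $x=0$.
\end{assumption}

\begin{assumption}\label{A2}
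There are a control $u^0$ and a constant $\gamma>0$ such that $\E[\Psi(X^{u^0}(\tau))\mid\tau]\geq\gamma$ a.s.
\end{assumption}

\begin{assumption}\label{A3}
The functions $b,\sigma,f,\Psi$ are twice differentiable in $x$. Uniformly in $u$, their second derivatives are bounded and Lipschitz in $x$.
\end{assumption}

Let $t_i=iT/n$. Set $\tau^n=t_i$ on $\{t_{i-1}\leq\tau<t_i\}$ and $\tau^n=T$ on $\{\tau=T\}$. Denote by $V_n$ and $V$ the infima of $J$ under (\ref{conn}) and (\ref{con}). The constants $c,C>0$ below do not depend on the control, on $n$ or on the exit date.

To distinguish an exit at time $T$ from no exit, let $S=(0,T]\cup\{*\}$, with $*$ an isolated point. Put $\hat\tau=\zeta$ if $\zeta\leq T$ and $\hat\tau=*$ otherwise, and let $\mu$ be the law of $\hat\tau$. When $*$ is used as a time or in an inequality, it is read as $T$. For $w\in D$ and $r>0$, let
$$
k(w,r)=\partial_r\PP_w(\zeta\leq r),
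$$
where $\PP_w$ is the law of Brownian motion started at $w$. Put $k=0$ for $r\leq0$.

\begin{lemma}\label{L1}
The function $k$ is a smooth nonnegative solution of $\partial_rk=\frac12\Delta k$ on $D\times\R$. For $w\in D$ and $0<r\leq T$,
$$
k(w,r)\leq Cr^{-1},\qquad|\partial_rk(w,r)|\leq Cr^{-2},\qquad k(0,r)\geq e^{-C/r}.
$$
\end{lemma}
\textbf{Proof: }
The function $\PP_w(\zeta\leq r)$, extended by zero to $r\leq0$, is continuous on $D\times\R$ and solves the heat equation for $r\neq0$. It is therefore a distributional solution on $D\times\R$, hence smooth. The Dirichlet heat kernel of any open set is dominated by the Gaussian kernel, and consequently satisfies
$$
|\partial_r^jp_D(r,w,w')|\leq Cr^{-j-d/2}e^{-c|w-w'|^2/r},\qquad j=1,2,\quad r\leq T;
$$
see \cite[Chapter 6]{O05}. Integration in $w'$ gives the two upper bounds.

For the lower bound, let $v(r)$ be the integral over $w\in\R^d$ of the probability that Brownian motion from $w$ meets a compact set $K\subset D^c$ by time $r$. Since $\PP(\zeta<\infty)>0$, we can choose $K$ with $v(1)>0$. Invariance of Lebesgue measure makes $v$ subadditive, so $v(r)\geq cr$ for $r\leq1$. Points at distance more than $1$ from $K$ contribute $o(r)$ to $v(r)$. The Markov property at time $r$ therefore gives $\PP(\zeta\leq2r)\geq e^{-C/r}$ for small $r$. Also $\PP(\zeta\leq r)\leq Ce^{-c/r}$, because $D$ contains a ball about $0$.

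Hence there is $\eta\in(0,\frac12)$ such that, for every small $s$, some $r\in[\eta s,s/2]$ has $k(0,r)\geq e^{-C/s}$. The parabolic Harnack inequality in $\{|w|<\sqrt s\}\times(0,2s)$ gives $k(0,s)\geq ck(0,r)$. This proves the bound for small times. For the remaining times $k(0,\cdot)$ is continuous, and positive by the strong maximum principle. $\quad\Box$

\bigskip
In particular $\zeta$ has no finite atom, so $\tau$ and $\hat\tau$ generate the same $\sigma$-field up to null sets. For $s\in S$ and $t<s$, define
$$
Z^s(t)=1_{\{t<\zeta\}}\frac{k(W(t),s-t)}{k(0,s)}\quad(s\neq*),\qquad Z^*(t)=\frac{\PP(\zeta>T\mid\F_t)}{\PP(\zeta>T)}.
$$
Differentiating $\PP(\zeta>s\mid\F_t)$ in $s$ shows that $Z^s$ is a martingale on $[0,s)$. It is right-continuous, hence continuous, and $Z^s(0)=1$. By Lemma \ref{L1},
\begin{equation}\label{Zb}
\log\|Z^s(t)\|_\infty\leq\frac Cs+\log\frac{s}{s-t}.
\end{equation}
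Let $\PP^s$ be the law on paths indexed by $[0,s)$ which has density $Z^s(t)$ up to each time $t<s$. Adapted processes defined up to $\PP$-null sets are defined $\PP^s$-a.s.\ on $[0,s)$. Their value at $s$ will always mean the limit from the left. By Girsanov's theorem, $dW=d\widetilde W+\alpha\,dt$ on $[0,s)$, where $\widetilde W$ is a $\PP^s$-Brownian motion and $dZ^s=Z^s\alpha\cdot dW$. This is conditioning by initial enlargement, as in \cite{J80}. Put
$$
A(t)=\int_0^t(1+|\alpha(r)|)dr,\qquad\|\xi\|_{\psi,s}=\inf\{c>0:\E^se^{\xi^2/c^2}\leq2\},
$$
and write $\|\cdot\|_{l,s}$ for the norm of $L^l(\PP^s)$. Part (i) of the next lemma uses an exponential form of the classical bound of the energy of $\alpha$ by the entropy; compare \cite{Yor85}.

\begin{lemma}\label{L2}
The following statements hold, with constants independent of $s\in S$.

(i) For $0<r\leq s$, we have $\|A(s)-A(s-r)\|_{\psi,s}\leq C(r/s)^{1/3}$.

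(ii) Let $dY=Fdt+GdW$ after a stopping time $\rho$ with $\PP^s(\rho<s)=1$. Suppose that $|F|+|G|\leq C(|Y|+\eta)$ for a nonnegative adapted process $\eta$. Then, for $l\geq2$,
$$
\Big\|\sup_{\rho\leq t<s}|Y(t)|\Big\|_{l,s}\leq C_l\Big(\|Y(\rho)\|_{2l,s}+\Big\|\sup_{\rho\leq t<s}\eta(t)\Big\|_{2l,s}\Big).
$$
If the right side is finite, then $Y(s)$ exists $\PP^s$-a.s.

(iii) $\PP^s$ is a law on paths stopped at $\tau$, with $\PP^s(\hat\tau=s)=1$. On these paths, $\PP=\int_S\PP^s\mu(ds)$.
\end{lemma}
\textbf{Proof: }
(i) The stochastic exponential of $-\frac12\int\alpha\cdot d\widetilde W$ equals $(Z^s)^{-1/2}\exp(\frac18\int|\alpha|^2dt)$. It is a $\PP^s$-supermartingale, so
$$
\E^s\exp\Big(\frac18\int_0^t|\alpha|^2dr\Big)\leq\|Z^s(t)\|_\infty^{1/2}.
$$
By Jensen's inequality, $\|(\int_0^t|\alpha|^2dr)^{1/2}\|_{\psi,s}\leq C(1+\log\|Z^s(t)\|_\infty)^{1/2}$. Put $r_j=2^{-j}r$. The Cauchy--Schwarz inequality and (\ref{Zb}) give
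$$
\Big\|\int_{s-r_j}^{s-r_{j+1}}|\alpha|dt\Big\|_{\psi,s}\leq C\Big(\frac{r_j}s+r_j\log\frac{2s}{r_j}\Big)^{1/2}\leq C\Big(\frac{r_j}s\Big)^{1/3}.
$$
Summing over $j\geq0$ proves (i).

(ii) Let $\hat Y=e^{-KA}Y$, with $K$ a large constant. It\^o's formula gives
$$
d|\hat Y|^2\leq C\eta^2e^{-2KA}dA+dM,\qquad d\langle M\rangle\leq C(|\hat Y|^4+\eta^4)dt,
$$
where $M$ is a $\PP^s$-local martingale. Since $\int e^{-2KA}dA\leq1/(2K)$, the Burkholder--Davis--Gundy and Gronwall inequalities bound $\|\sup|\hat Y|\|_{2l,s}$ by the asserted right side. By (i), $\|e^{KA(s)}\|_{2l,s}\leq C_l$, and H\"older's inequality gives the estimate. The limit exists because $F$ and $G$ are pathwise bounded and $A(s)<\infty$.

(iii) We have $\PP^*=\PP(\cdot\mid\zeta>T)$. For $s\neq*$, the path stays in $D$ before $s$, and has a limit at $s$ by (i). For compact $K\subset D$,
$$
\PP^s(W(t)\in K)\leq\sup_{w\in K}\frac{k(w,s-t)}{k(0,s)}\to0\quad\text{as }t\uparrow s.
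$$
Thus $W(s)\notin D$. By the Markov property, $\PP$ and $\int\PP^s\mu(ds)$ agree on the sets $B\cap\{\tau>t\}$, where $B$ depends on the path up to $t$. These sets form a $\pi$-system generating the $\sigma$-field of the stopped path. $\quad\Box$

\bigskip
Under Assumption \ref{A1}, Lemma \ref{L2} yields
\begin{equation}\label{Xb}
\Big\|\sup_{t<s}|X^u(t)|\Big\|_{l,s}\leq C_l,\qquad\E^s|X^u(s)-X^u(s-r)|\leq C(r/s)^{1/3}.
\end{equation}
We can therefore define, for every $s\in S$ and $i\leq n$,
$$
m_u(s)=\E^s\Psi(X^u(s)),\qquad m^n_u(i)=\E[\Psi(X^u(t_i))\mid\tau^n=t_i].
$$
Then $m_u(\hat\tau)=\E[\Psi(X^u(\tau))\mid\tau]$. Let $u^{[\delta]}$ be the control equal to $u^0$ on $[0,\delta]$ and to $u$ afterwards. Part (iv) below uses an early Brownian increment as a random device, as in \cite{Pf20}. Here the device must work for all exit dates at once.

\begin{lemma}\label{L3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0<a\leq T$.

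(i) The functions $m_u$ are bounded by a common constant $C_0$, and are equicontinuous on $[a,T]$.

(ii) The number $m_u^n(i)$ differs from $\E[m_u(\hat\tau)\mid\tau^n=t_i]$ by at most $Cn^{-1/2}$.

(iii) For $\delta\leq a/2$, we have $|J(u^{[\delta]})-J(u)|+\sup_{s\geq a}|m_{u^{[\delta]}}(s)-m_u(s)|\leq C_a\sqrt\delta$.

(iv) Let $u_1,\dots,u_l$ agree on $[0,a]$, let $(\pi_j)$ be a probability vector, and let $\eps>0$. Then some control $w$ satisfies
$$
\Big|J(w)-\sum_j\pi_jJ(u_j)\Big|+\sup_S\Big|m_w-\sum_j\pi_jm_{u_j}\Big|\leq\eps.
$$
Moreover, for each $n$, the set of all vectors $(J(u),m_u^n)\in\R^{n+1}$ has convex closure.
\end{lemma}
\textbf{Proof: }
(i) Boundedness follows from (\ref{Xb}). Let $a\leq s\leq s'\leq s+r$, with $r\leq a$, and put $t=s-r$. Lemma \ref{L1} gives $|Z^s(t)-Z^{s'}(t)|\leq C_a(s'-s)r^{-2}$. Comparing both values of $m_u$ with the corresponding expectations of $\Psi(X^u(t))$, we obtain
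$$
|m_u(s)-m_u(s')|\leq C_a\big(r^{1/3}+(s'-s)r^{-2}\big).
$$

(ii) We have $\E[|X^u(\tau^n)-X^u(\tau)|\mid\F_\tau]\leq Cn^{-1/2}(1+|X^u(\tau)|)$, and $\E[|X^u(\tau)|\mid\tau]\leq C$ by (\ref{Xb}).

(iii) At time $\delta$ the two states differ by $O(\sqrt\delta)$ in $L^4(\PP)$, and $Z^s(\delta)\leq C_a$ for $s\geq a$. Apply Lemma \ref{L2}(ii) to their difference, with $\rho=\delta$ and $\eta=0$. The estimate for $J$ is the usual one under $\PP$.

(iv) For $\delta<a$, choose a partition $(B_j)$, determined by $W^1(\delta)$, with $\PP(B_j)=\pi_j$. Then $w=\sum_j1_{B_j}u_j$ is a control, and $X^w=\sum_j1_{B_j}X^{u_j}$. For $s\in(0,a]$ there is no error in $m_w$.

For the other $s$, fix $r<a/2$ and choose a multiple $t$ of $r$ with $r\leq s-t\leq2r$. By (\ref{Xb}), up to $C_ar^{1/3}$ the error equals
$$
\sum_j\E\big[(1_{B_j}-\pi_j)Z^s(t)\Psi(X^{u_j}(t))\big].
$$
By Blumenthal's law, $\E[\xi\mid\F_\delta]\to\E\xi$ in $L^1$ as $\delta\to0$, uniformly for $\xi$ in a compact subset of $L^1$. The variables $Z^s(t)\Psi(X^{u_j}(t))$ lie in such a set, since there are finitely many $t$ and they depend continuously on $s\geq t+r$. Hence the sum tends to zero uniformly in $s$. We choose first $r$ and then $\delta$.

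Blumenthal's law applies directly to $J$ and to the finitely many $m_w^n(i)$. Since $(J(u^{[a]}),m^n_{u^{[a]}})\to(J(u),m_u^n)$ as $a\to0$, the last assertion follows. $\quad\Box$

\bigskip
By continuity, (\ref{con}) is equivalent to $m_u\geq0$ on all of $S$, and $m_{u^0}\geq\gamma$ on $S$. We call a finite nonnegative measure $\beta$ on $S$ a \emph{multiplier} if
\begin{equation}\label{mult}
V=\inf_u\Big\{J(u)-\int_Sm_u\,d\beta\Big\},
\end{equation}
where the infimum is over all controls. For any finite $\beta\geq0$, the right side is at most $V$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. Then $V_n\to V$. For all large $n$ there are $\beta^n_1,\dots,\beta_n^n\geq0$ with
\begin{equation}\label{multn}
V_n=\inf_u\Big\{J(u)-\sum_{i=1}^n\beta^n_im_u^n(i)\Big\}.
\end{equation}
For any such choice, the measures $\beta^n=\sum_{i<n}\beta_i^n\delta_{t_i}+\beta_n^n\delta_*$ are bounded and tight on $S$. Every weak limit point is a multiplier.
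\end{theorem}
\textbf{Proof: }
\emph{Step 1.} Lemma \ref{L3}(i) gives no equicontinuity near $s=0$, so early exit dates need a separate argument. We claim that for every small $\eps>0$ there is $a>0$ with the following property: if $m_u(s)\geq-\eps$ for $s\geq a$, then some control $w$ satisfies
\begin{equation}\label{repair}
m_w\geq\eps\ \text{ on }S,\qquad J(w)\leq J(u)+C\eps.
\end{equation}

Take an integer $l\geq C_0/\eps$. By Lemma \ref{L3}(iii), choose $T=\delta_0>\delta_1>\cdots>\delta_l>0$, independently of $u$, so that replacing $u$ by $u^{[\delta_j]}$ changes $J(u)$, and $m_u(s)$ for $s\geq\delta_{j-1}$, by at most $\eps$. Let $a=\delta_l$. Then $m_{u^{[\delta_j]}}(s)$ is at least $\gamma$ for $s\leq\delta_j$, at least $-2\eps$ for $s\geq\delta_{j-1}$, and at least $-C_0$ in between. For each $s$, the last case occurs for at most one $j$. The average over $j=1,\dots,l$ is therefore at least $-3\eps$ on $S$. Mix this average with $u^0$, giving $u^0$ the weight $5\eps/\gamma$. Since $J$ is bounded, Lemma \ref{L3}(iv) gives (\ref{repair}).

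\emph{Step 2.} If $u$ satisfies (\ref{con}), then $w$ satisfies (\ref{conn}) for large $n$, by Lemma \ref{L3}(ii). Thus $\limsup V_n\leq V+C\eps$.

Conversely, let $u$ satisfy (\ref{conn}), with $n$ large. By Lemma \ref{L3}(i) and (ii), the conditions with $i<n$ give $m_u\geq-\eps$ on $[a,T]$. The condition with $i=n$ gives $m_u(*)\geq-\eps$, because $\PP(\hat\tau=*\mid\tau^n=T)\to1$. The required size of $n$ does not depend on $u$. Step 1 gives $V\leq V_n+C\eps$, and hence $V_n\to V$.

\emph{Step 3.} The closed convex set in Lemma \ref{L3}(iv) does not meet the open set $(-\infty,V_n)\times(0,\infty)^n$. By separation there is a nonzero vector $(\beta_0^n,\dots,\beta_n^n)\geq0$ with
$$
\beta_0^n(J(u)-V_n)\geq\sum_{i=1}^n\beta_i^nm_u^n(i)\quad\text{for all }u.
$$
For large $n$ we have $m^n_{u^0}\geq\gamma/2$, so $\beta_0^n>0$. Normalising gives (\ref{multn}). Testing (\ref{multn}) with $u^0$ shows that $\beta^n(S)\leq2(J(u^0)-V_n)/\gamma$.

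\emph{Step 4.} Let a subsequence of $\beta^n$ converge weakly on the compact space $S\cup\{0\}$ to $\beta+\eta\delta_0$, where $\beta$ is carried by $S$. We have $m_{u^{[\delta]}}\geq\gamma$ on $(0,\delta]$. Apply (\ref{multn}) to $u^{[\delta]}$, and split the sum at a small time which is not an atom of $\beta$. Use Lemma \ref{L3}(i) and (ii), and then let that time decrease to $0$. This gives
$$
V\leq J(u^{[\delta]})-\int_Sm_{u^{[\delta]}}d\beta-\gamma\eta.
$$
By Lemma \ref{L3}(iii) and dominated convergence, the same inequality holds with $u$ in place of $u^{[\delta]}$. Taking the infimum over the controls satisfying (\ref{con}) shows that $\eta=0$. This proves tightness and (\ref{mult}). $\quad\Box$

\begin{remark}\label{R1}\rm
Theorem \ref{T1} is false for general stopping times. Let $T=d=1$, and let the sequence $(r_j,a_j)$ list each point of $\mathbb{Q}_+\times\mathbb{Q}$ infinitely often. Define stopping times by $\tau_0=0$ and
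$$
\tau_j=\tau_{j-1}+3^{-j}\big(1+1_{\{W(r_j\wedge\tau_{j-1})>a_j\}}\big).
$$
Their limit $\tau\in[\frac12,1]$ is a stopping time, and its ternary digits determine the path up to $\tau$. Thus (\ref{con}) means $\Psi(X^u(\tau))\geq0$ a.s.

Take $X^u(t)=\int_0^tu\,dr$, $U=[0,1]$ and $f=u$. Let $\Psi$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,\frac13]$ and to $1$ on $[\frac12,\infty)$. Assumptions \ref{A1}--\ref{A3} hold with $u^0=1$, and $V\geq\frac13$. Now let $B\in\F_\delta$ have a fixed probability $\pi>\frac12$. Use $u=1$ until time $\frac12$ on $B$ and until time $\delta$ off $B$, and $u=0$ afterwards. By Blumenthal's law, (\ref{conn}) holds for fixed $n$ and small $\delta$. The cost is at most $\delta+\pi/2$. Hence $V_n\leq\frac14$ for every $n$.
\end{remark}

\section{Stochastic maximum principle}

Let $(\bar u,\bar X)$ be an optimal pair under (\ref{con}), and let $\beta$ be a multiplier. The Hamiltonian is
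$$
H(x,u,p,q)=b(x,u)^\top p+\sum_{j=1}^d\sigma^j(x,u)^\top q^j-f(x,u).
$$
With all coefficients evaluated along the optimal pair, the adjoint equations are
\begin{equation}\label{adj}
\begin{aligned}
-dp&=H_x\,dt-\sum_jq^jdW^j,\\
-dP&=\Big\{b_x^\top P+Pb_x+\sum_j\big[(\sigma_x^j)^\top P\sigma_x^j+(\sigma_x^j)^\top Q^j+Q^j\sigma_x^j\big]+H_{xx}\Big\}dt\\
&\qquad-\sum_jQ^jdW^j.
\end{aligned}
\end{equation}
Let $(p^J,q^J,P^J,Q^J)$ be their usual square integrable solution with zero terminal values.

Without integrability, boundary values do not determine a solution of (\ref{adj}). We therefore specify the contribution of the constraint by a formula. Write $\beta=\lambda\mu+\beta^{\rm sing}$ for the Lebesgue decomposition with respect to $\mu$, and let $\PP^\beta=\int_S\PP^s\beta(ds)$. For $t<\tau$ and $\xi\in L^1(\PP^\beta)$, put
\begin{equation}\label{Lam}
\Lambda(t)=\int_{\{s>t\}}Z^s(t)\beta(ds),\qquad M_t[\xi]=\Lambda(t)\,\E^\beta[\xi\mid\F_t].
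\end{equation}
Both are zero if $\beta=0$. Let $\Phi(t)$ be the Jacobian matrix of $\bar X(t)$ with respect to the initial point, the process $\bar u$ being kept fixed. Let $\Xi^i(t)$ be the corresponding Hessian of the $i$th coordinate. These processes solve the first and second variational equations, and $\Phi$ is invertible. Set
$$
\Psi_1=\Phi^\top\Psi_x(\bar X)\big|_{t=\tau},\qquad\Psi_2=\Big(\Phi^\top\Psi_{xx}(\bar X)\Phi+\sum_i\Psi_{x_i}(\bar X)\Xi^i\Big)\Big|_{t=\tau}.
$$
By Lemma \ref{L2}(ii), they have all moments under $\PP^\beta$. Define $p^\beta$ and $P^\beta$ to be zero on $[\tau,T]$, and on $[0,\tau)$ by
\begin{equation}\label{rep}
\Phi^\top p^\beta=M[\Psi_1],\qquad\Phi^\top P^\beta\Phi+\sum_ip_i^\beta\,\Xi^i=M[\Psi_2].
\end{equation}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold, let $(\bar u,\bar X)$ be optimal under (\ref{con}), and let $\beta$ be any multiplier. Put $p=p^J+p^\beta$ and $P=P^J+P^\beta$.

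(i) The measure $\beta$ is carried by $\{m_{\bar u}=0\}$. The process $\Lambda$ is a nonnegative continuous local martingale on $[0,\tau)$, with $\Lambda(\tau-)=\lambda(\hat\tau)$. Closed by this limit, it is a martingale if and only if $\beta^{\rm sing}=0$.

(ii) There are $q,Q$ with $\int_0^T(|q|^2+|Q|^2)dt<\infty$ a.s.\ such that (\ref{adj}) holds on $[0,\tau)$ and on $[\tau,T]$. Moreover, $p(T)=0$, $P(T)=0$, and
\begin{equation}\label{jump}
p(\tau-)=p(\tau)+\lambda(\hat\tau)\Psi_x(\bar X(\tau)),\qquad P(\tau-)=P(\tau)+\lambda(\hat\tau)\Psi_{xx}(\bar X(\tau)).
\end{equation}

(iii) For every $u\in U$, for a.e.\ $t\in[0,T]$, almost surely,
\begin{equation}\label{MP}
H(\bar X,\bar u,p,q)-H(\bar X,u,p,q)\geq\frac12\sum_{j=1}^d(\delta\sigma^j)^\top P\,\delta\sigma^j,
\end{equation}
where $\delta\sigma^j=\sigma^j(\bar X,u)-\sigma^j(\bar X,\bar u)$.
\end{theorem}

Choose bounded open sets $D_j\uparrow D$ with $0\in D_j$ and $\overline{D_j}\subset D_{j+1}$. Let $\rho_j$ be the minimum of $T(1-2^{-j})$ and the exit time from $D_j$. Then $\rho_j<\tau$ and $\rho_j\uparrow\tau$ on every path. The next lemma is an instance of F\"ollmer's correspondence \cite{F72} between local martingales and singular measures.

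\begin{lemma}\label{L4}
For $\xi\in L^1(\PP^\beta)$, the process $M[\xi]$ has a version which is a continuous $\PP$-martingale on each $[0,\rho_j]$. As $t\uparrow\tau$, it converges $\PP$-a.s.\ to $\lambda(\hat\tau)\xi$, and its quadratic variation stays finite.
\end{lemma}
\textbf{Proof: }
We may take $\xi\geq0$. We use the uncompleted $\sigma$-fields of the stopped paths. Let $\rho\leq\rho_j$ be a stopping time. Since $\PP^s(\rho<s)=1$, optional stopping shows that $\PP^s$ has density $Z^s(\rho)1_{\{\rho<s\}}$ on $\F_\rho$. Thus $\PP^\beta$ has density $\Lambda(\rho)$ there, and $M[\xi]$ is the density process of the measure $\xi\PP^\beta$. This proves the first assertion.

A nonnegative continuous local martingale on $[0,\tau)$ converges and has finite quadratic variation. The $\sigma$-fields $\F_{\rho_j}$ increase to that of the path stopped at $\tau$. By the martingale differentiation theorem, the limit is the density of the absolutely continuous part of $\xi\PP^\beta$. By Lemma \ref{L2}(iii),
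$$
\PP^\beta=\lambda(\hat\tau)\PP+\int_S\PP^s\beta^{\rm sing}(ds).
$$
The last measure is carried by a set $\{\hat\tau\in B\}$ with $\mu(B)=0$. Hence the limit is $\lambda(\hat\tau)\xi$. $\quad\Box$

\bigskip
\textbf{Proof of Theorem \ref{T2}.}
(i) By (\ref{mult}), $\int m_{\bar u}d\beta=0$, and $\bar u$ minimises
$$
L(u)=J(u)-\E^\beta\Psi(X^u(\tau))
$$
over all controls. Lemma \ref{L4} with $\xi=1$ gives the statements on $\Lambda$, since $\Lambda(0)-\E\lambda(\hat\tau)=\beta^{\rm sing}(S)$.

(ii) By (\ref{rep}) and Lemma \ref{L4}, $p^\beta$ and $P^\beta$ are It\^o processes on $[0,\tau)$, with pathwise square integrable diffusion coefficients. Let $e_1$ and $e_2$ be the amounts by which their drifts differ from those prescribed by (\ref{adj}) with $f=0$. By It\^o's formula, the drift of $\Phi^\top p^\beta$ is $\Phi^\top e_1$, so $e_1=0$. The drift of the second expression in (\ref{rep}) is then $\Phi^\top e_2\Phi$, so $e_2=0$. Linearity gives (\ref{adj}) for $(p,P)$. Letting $t\uparrow\tau$ in (\ref{rep}) gives (\ref{jump}).

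(iii) Let $\Delta(t,u)$ be the right side of (\ref{MP}) minus its left side. Write $\Delta=\Delta^J+\Delta^\beta$ according to the two parts of the adjoint processes, with $f$ included in $\Delta^J$.

Let $u^\eps$ equal a given control $u$ on $E_\eps=[v,v+\eps]$, and $\bar u$ elsewhere. Let $X^\eps$ be its state. We use Peng's expansion (\cite{P90}; \cite[Chapter 3, Section 4]{YZ99}). It gives $\sup_t|X^\eps-\bar X|=O(\sqrt\eps)$ in every $L^l(\PP)$, and
\begin{equation}\label{P1}
J(u^\eps)-J(\bar u)=-\E\int_{E_\eps}\Delta^J(t,u(t))dt+o(\eps).
\end{equation}
The duality relation in that expansion can be stopped at any stopping time $\rho\leq T$. Namely, let $(\hat p,\hat P)$ be the square integrable solution of (\ref{adj}) with $f=0$ on $[0,\rho]$, for terminal values having all moments. Let $\hat\Delta$ be formed from this solution, and put $\xi=X^\eps(\rho)-\bar X(\rho)$. Then
\begin{equation}\label{P2}
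\E\Big[\hat p(\rho)^\top\xi+\frac12\xi^\top\hat P(\rho)\xi\Big]=\E\int_{E_\eps}1_{\{t<\rho\}}\hat\Delta(t,u(t))dt+o(\eps).
\end{equation}

Fix $a>0$ and $\rho=\rho_j$. Let $v>a$, and suppose that $u=\bar u$ from time $\rho$ on. Then $\xi=0$ on $\{\rho\leq a\}$. On $\{\rho>a\}$, the densities $Z^s(\rho)1_{\{\rho<s\}}$ are bounded uniformly in $s$, by Lemma \ref{L1}. Hence $\|\xi\|_{l,s}=O(\sqrt\eps)$, uniformly in $s$.

Put $\theta=\Phi(\rho)^{-1}\xi$, and let $\Xi(t)[\theta]$ be the vector with entries $\theta^\top\Xi^i(t)\theta$. For $t\geq\rho$, the processes
$$
y(t)=\Phi(t)\theta,\qquad z(t)=\tfrac12\Xi(t)[\theta]-\tfrac12\Phi(t)\Phi(\rho)^{-1}\Xi(\rho)[\theta]
$$
solve the variational equations with $y(\rho)=\xi$ and $z(\rho)=0$. Their drifts are $b_xy$ and $b_xz+\frac12b_{xx}(y,y)$, and their diffusion coefficients have the same form. Let $Y=X^\eps-\bar X$. Lemma \ref{L2}(ii), with $\eta=0$, shows that $Y$ and $y$ are $O(\sqrt\eps)$. With $\eta=|Y|^2$ and $\eta=|y|^2$, it shows that $Y-y$ and $z$ are $O(\eps)$. Finally, with
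$$
\eta=|Y|^3+|Y-y|(|Y|+|y|),
$$
it shows that $Y-y-z$ is $O(\eps^{3/2})$. These bounds hold for the suprema over $[\rho,s)$, in every $L^l(\PP^s)$, uniformly in $s$.

Expand $\Psi$, condition on $\F_\rho$ under $\PP^\beta$, and use (\ref{rep}). The terms containing $\Xi(\rho)$ cancel, and we find
\begin{align*}
\E^\beta\big[\Psi(X^\eps(\tau))-\Psi(\bar X(\tau))\big]
&=\E^\beta\Big[\Psi_1^\top\big(\theta-\tfrac12\Phi(\rho)^{-1}\Xi(\rho)[\theta]\big)+\tfrac12\theta^\top\Psi_2\theta\Big]+O(\eps^{3/2})\\
&=\E\Big[p^\beta(\rho)^\top\xi+\tfrac12\xi^\top P^\beta(\rho)\xi\Big]+O(\eps^{3/2}).
\end{align*}
Since $\Lambda(\rho)$ is bounded on $\{\rho>a\}$, the variables $1_{\{\rho>a\}}(p^\beta(\rho),P^\beta(\rho))$ have all moments under $\PP$. Take them as terminal values in (\ref{P2}). For the resulting solution, the left sides of (\ref{rep}) are martingales. By Lemma \ref{L4}, this solution coincides with $(p^\beta,P^\beta)$ on $\{a\leq t<\rho\}$. Combining (\ref{P1}) and (\ref{P2}), we obtain
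$$
0\leq L(u^\eps)-L(\bar u)=-\E\int_{E_\eps}\Delta(t,u(t))dt+o(\eps).
$$
Therefore $\E\Delta(t,u(t))\leq0$ for a.e.\ $t>a$. Given $u_1\in U$, choose $u=u_1$ on $\{t<\rho,\ \Delta(t,u_1)>0\}$ and $u=\bar u$ elsewhere. This gives (\ref{MP}) on $(a,\rho_j)$, and hence on $(0,\tau)$.

If instead $u=\bar u$ before $\tau$, then $m_{u^\eps}=m_{\bar u}$. The same argument, using only (\ref{P1}), gives (\ref{MP}) on $(\tau,T)$. $\quad\Box$

\section{Regular and singular multipliers}

We now ask whether the singular part really occurs. We consider a class close to the production planning example of \cite{Y18}:
\begin{equation}\label{model}
N=d=1,\quad D=(-\infty,1),\quad\Psi(x)=x,\quad b=b(u),\quad\sigma=\sigma(u),\quad f=f(u),
\end{equation}
where $b,\sigma,f$ are bounded and Borel. Here $p=\Lambda1_{[0,\tau)}$ and $P=0$.

\begin{theorem}\label{T3}
In the model (\ref{model}), let Assumption \ref{A2} hold, and suppose that $\sigma$ is not constant on $U$. Then every multiplier is absolutely continuous with respect to $\mu$. Consequently, in Theorem \ref{T2}, $p(t)=\E[\lambda(\hat\tau)\mid\F_t]$ for $t<\tau$.
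\end{theorem}

We use the distance $y=1-w$ to the boundary. Let $G(y,r)=(2\pi r)^{-1/2}e^{-y^2/(2r)}$ for $r>0$, and $G=0$ for $r\leq0$. The exit density, and the density of $1-W(t)$ on $\{t<\zeta\}$, are
$$
\kappa(y,r)=-G_y(y,r),\qquad g(t,y)=G(y-1,t)-G(y+1,t).
$$
For $t$ in a compact subset of $(0,\infty)$, we have $g+|g_t|\leq Cye^{-cy^2}$, and $g\geq cy$ when $y\leq1$. By scaling,
\begin{equation}\label{scal}
\int_0^\infty y(\kappa+r|\kappa_r|)dy\leq C,\qquad\int_0^\infty y(|\kappa_y|+r|\kappa_{yr}|)dy\leq Cr^{-1/2}.
\end{equation}

\textbf{Proof: }
\emph{Step 1: the dual problem.} To a finite measure $\beta\geq0$ on $S$, associate the measure $\nu$ equal to $\beta(ds)/\kappa(1,s)$ on $(0,T]$, and to $\beta(\{*\})ds/\PP(\zeta>T)$ on $(T,\infty)$. Put
$$
h(t,y)=\int\kappa(y,s-t)\nu(ds).
$$
Then $\Lambda(t)=h(t,1-W(t))$, and $h$ is constant on $\{t\geq T\}$. We have $m_u(s)=x+\E^s\int_0^s(b(u)+\sigma(u)\alpha)dt$. Lemma \ref{L2}(i) justifies Fubini's theorem, which gives
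$$
\int_Sm_ud\beta=x\beta(S)+\E\int_0^\tau\big(b(u)h-\sigma(u)h_y\big)(t,1-W(t))dt.
$$
Let $\mathcal H(p,q)=\sup_u\{pb(u)+q\sigma(u)-f(u)\}$. This function is convex and Lipschitz. The supremum may be taken over a fixed countable subset of $U$, so measurable near-maximisers exist. The infimum in (\ref{mult}) is therefore $\E(T-\tau)\inf f-I(\beta)$, where
$$
I(\beta)=x\beta(S)+\int_0^T\!\!\int_0^\infty\mathcal H(h,-h_y)\,g\,dy\,dt.
$$
Thus every multiplier minimises $I$. From now on $\beta$ is a multiplier.

\emph{Step 2: comparison with a time average.} Fix $0<a<T/3$. Constants may now depend on $a$ and $\beta$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $0$ on $(-\infty,a]$ and to $1$ on $[2a,\infty)$. For $\eps<\min(a,1)$, write
$$
\varphi^\eps(t)=\frac1\eps\int_0^\eps\varphi(t+r)dr.
$$
Let $\nu^\eps$ be the corresponding average of $\nu$. It generates $h^\eps$, and it equals $\nu$ on $(T,\infty)$. Hence $\nu'=(1-\chi)\nu+\chi\nu^\eps$ comes from a finite measure $\beta'\geq0$ on $S$. The function it generates is
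$$
h'=(1-\chi(t))h+\chi(t)h^\eps+e,\qquad e(t,y)=\int\kappa(y,s-t)(\chi(s)-\chi(t))(\nu^\eps-\nu)(ds).
$$

For smooth $\varphi$ supported in $[a,T+1]$,
\begin{equation}\label{shift}
\Big|\int\varphi\,d(\nu^\eps-\nu)\Big|\leq\int_{[a,T+2]}\int_0^\eps|\varphi'(s-r)|dr\,\nu(ds).
\end{equation}
We may cut off test functions smoothly beyond $T$ without changing the left side. Taking $\varphi=\chi\kappa(1,\cdot)$ gives $|\beta'(S)-\beta(S)|\leq C\eps$.

Next apply (\ref{shift}) to the integrands of $e$ and $e_y$, which vanish for $s\leq a$. For $t\leq a/2$, their derivatives in $s$ are bounded. For $t\geq a/2$, use $g\leq Cy$, the bound $|\chi(s)-\chi(t)|\leq C|s-t|$, and (\ref{scal}). As $r^{-1/2}$ is integrable at $0$, we get
$$
\int_0^T\!\!\int_0^\infty(|e|+|e_y|)g\,dy\,dt\leq C\eps.
$$
Put $F=\mathcal H(h,-h_y)$. From $I(\beta)\leq I(\beta')$ and the convexity of $\mathcal H$, it follows that
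$$
\int_0^T\!\!\int_0^\infty\chi g\,\big[F-\mathcal H(h^\eps,-h^\eps_y)\big]dy\,dt\leq C\eps.
$$

We can replace $F$ by $F^\eps$ here at a further cost $C\eps$. Indeed, move the time shift onto $\chi g$. We have $|\partial_t(\chi g)|\leq Cye^{-cy^2}$, and $|F|\leq C(1+h+|h_y|)$ is integrable against this weight on $[a,T]\times(0,\infty)$. For the part of $\nu$ in $[a,T]$ this follows from (\ref{scal}). The other part contributes a bounded function to $h$, with $y$-derivative at most $C(T-t)^{-1/2}$. The strip $T\leq t\leq T+\eps$ contributes $O(\eps)$, since $F$ is constant there. Thus
\begin{equation}\label{gap}
\int_0^T\!\!\int_0^\infty\chi g\,\Gamma\,dy\,dt\leq C\eps,\qquad\Gamma:=F^\eps-\mathcal H(h^\eps,-h_y^\eps).
\end{equation}
By Jensen's inequality, $\Gamma\geq0$.

\emph{Step 3: the boundary layer.} Choose $u_1,u_2$ with $\sigma(u_1)\neq\sigma(u_2)$. Subtracting $\frac12(\sigma(u_1)+\sigma(u_2))q$ from $\mathcal H$ does not change $\Gamma$. The resulting function lies between $c|q|-C(1+|p|)$ and $C(1+|p|+|q|)$. Therefore
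\begin{equation}\label{coer}
c\,(|h_y|)^\eps\leq\Gamma+C(1+h^\eps+|h^\eps_y|).
\end{equation}

Since $\int\kappa(y,r)dr=1$, we have $\int_{2a}^Th^\eps dt\leq C$, uniformly in $y$. Since $\kappa_y=-2G_r$, the kernel which produces $h_y^\eps$ from $\nu$ is $-\frac2\eps(G(y,r)-G(y,r-\eps))$. The function $G(y,\cdot)$ is unimodal and at most $r^{-1/2}$, so
$$
\int|G(y,r)-G(y,r-\eps)|dr=2\max_r\int_{r-\eps}^rG(y,r')dr'\leq C\sqrt\eps.
$$
Hence $\int_{2a}^T|h_y^\eps|dt\leq C\eps^{-1/2}$, uniformly in $y$.

Multiply (\ref{coer}) by $y$ and integrate over $[2a,T]\times(0,\delta)$, with $\delta$ small. Since $\Gamma\geq0$, and $\chi g\geq cy$ on this set, (\ref{gap}) gives
$$
\int_{3a}^T\int_0^\delta y|h_y|\,dy\,dt\leq C\big(\eps+\delta^2\eps^{-1/2}\big).
$$
For $\eps=\delta^{4/3}$, the right side is $C\delta^{4/3}$. Summing over dyadic layers in $y$, we obtain
$$
\int_{3a}^T\int_0^\delta|h_y|\,dy\,dt\leq C\delta^{1/3}.
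$$
As $h_y=0$ for $t>T$, the functions $h(\cdot,y)$ converge in $L^1(3a,T+1)$ when $y\downarrow0$. They also converge vaguely to $\nu$, because $\kappa(y,\cdot)$ is an approximate identity. So $\nu$ is absolutely continuous on $(3a,T+1)$. Since $a$ is arbitrary, $\beta\ll\mu$. The last assertion follows from Theorem \ref{T2}(i). $\quad\Box$

\bigskip
The following production problem shows that the hypothesis on $\sigma$ cannot be dropped, and that local martingales are needed in Theorem \ref{T2}.

\begin{example}\label{Ex}\rm
In the model (\ref{model}), let $T=1$, $U=[0,1]$, and
$$
X^u(t)=x+\int_0^t(u(r)-\theta)dr-W(t),\qquad J(u)=\frac12\E\int_0^1u(t)^2dt.
$$
Here $X^u$ is a stock, $u$ is the production rate, and $\theta t+W(t)$ is the cumulative demand. We choose $x$ and $\theta$ below so that the unique optimal control is
$$
\bar u(t)=\min\{p(t),1\},\qquad p(t)=\kappa(1-W(t),1-t)1_{\{t<\tau\}}.
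$$

Let $R(s)=\E^s\int_0^s(1-\bar u)dt$ for $s\in(0,1]$. Then $0\leq R\leq1$, and $R(1)>0$ because $\kappa(1,1)<1$. We first show that, for some $c_0\geq0$,
\begin{equation}\label{Rb}
R(s)\leq R(1)+c_0(1-s).
\end{equation}
It suffices to consider $\eps=1-s\leq\frac14$. With $r=1-t$,
$$
\kappa(1,s)R(s)=\int_0^1\!\!\int_0^\infty g(t,y)\,\kappa(y,r-\eps)\,(1-\kappa(y,r))^+dy\,dt.
$$
As $\kappa(1,\cdot)$ is smooth and positive, we need only bound by $C\eps$ the integral of $g\,[\kappa(y,r-\eps)-\kappa(y,r)]^+$ over $\{\kappa(y,r)<1\}$. For $r\geq2\eps$, the bracket is at most $C\eps r^{-2}$, which settles the times $t\leq\frac12$. For $t\geq\frac12$ we have $g\leq Cy$, so the times with $r\leq2\eps$ contribute $O(\eps)$ by (\ref{scal}). For the remaining times, the bracket vanishes if $y^2\geq3r$, since $\kappa(y,\cdot)$ increases on $(0,y^2/3)$. If $y^2<3r$, the inequality $\kappa(y,r)<1$ forces $y\leq Cr^{3/2}$. This region contributes at most $C\eps\int_0^1r\,dr$, and (\ref{Rb}) follows.

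Take $\theta=c_0+2$ and $x=\theta+R(1)$. Since $W(s)=1$ under $\PP^s$,
$$
m_{\bar u}(s)=(\theta-1)(1-s)+R(1)-R(s)\geq1-s,\qquad m_{\bar u}(1)=0.
$$
Optional stopping gives $\E^*W(1)<0$, so $m_u(*)>R(1)$ for every control $u$. Assumption \ref{A2} holds with $u^0=1$ and $\gamma=R(1)$. For $\beta=\kappa(1,1)\delta_1$, we have
$$
J(u)-\int_Sm_ud\beta=\E\int_0^1\Big(\frac12u^2-pu\Big)dt+\text{constant}.
$$
The control $\bar u$ is the only minimiser of this expression. It is feasible and $m_{\bar u}(1)=0$, so it is the unique optimal control, and $\beta$ is a multiplier. Any multiplier is carried by $\{m_{\bar u}=0\}=\{1\}$, and its mass is determined by $\bar u$. Thus $\beta$ is the only multiplier, and the measures $\beta^n$ of Theorem \ref{T1} converge to it. It is singular with respect to $\mu$.

In this example $\E[\bar X(\tau)\mid\tau]>0$ almost surely, and yet the constraint raises the cost. The adjoint satisfies $dp=q\,dW$ and $p>0$ on $[0,\tau)$, with $p(\tau-)=0$.

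No martingale can replace it, even if the cost is given a weight $\beta_0\geq0$. Indeed, let $\tilde p$ be a martingale on $[0,\tau]$ such that $\bar u$ maximises $\tilde pu-\beta_0u^2/2$ before $\tau$. Shortly before $\tau$ we have $0<\bar u<1$, so $\tilde p=\beta_0p$ there. Hence $\tilde p(\tau)=0$, which forces $\tilde p=0$ and then $\beta_0=0$.

Finally, replace the diffusion coefficient $-1$ by $-(1+\eta u)$, with $\eta\neq0$ small. Assumption \ref{A2} still holds, and by Theorem \ref{T3} every multiplier becomes absolutely continuous.
\end{example}

\section{Conclusion}

For Brownian exit times, Lipschitz data and a uniformly strictly feasible constraint, the problems with the $n$ constraints (\ref{conn}) converge in value to the problem with the conditional constraint (\ref{con}). For smooth data, every optimal control of the limit problem satisfies Peng's inequality. The jumps of the adjoint processes at the grid points are replaced by one jump at $\tau$ and a local martingale term, which carries the singular part of the multiplier. Remark \ref{R1} shows that some restriction on the stopping time is necessary, and Example \ref{Ex} shows that the local martingale term is necessary.

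We have not obtained a rate in Theorem \ref{T1}. We have also proved the regularising effect of a controlled diffusion only for the model (\ref{model}). Whether it persists for state-dependent coefficients or for general open sets remains open.

\end{document}
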